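# State Decomposition for Dynamic Average Consensus: A Polynomial-Time Attack on Fixed Weights and Diffie–Hellman Privacy with Switched Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

State decomposition seeks to protect the reference signals in dynamic average consensus without encryption: each agent transmits one scalar sub-state and couples it linearly to hidden ones. This paper asks whether such a scheme can resist a polynomial-time eavesdropper on all links when the agents share no secret. We first attack all schemes whose hidden weights switch a bounded number of times, at known instants. For independent references, polynomially bounded weights and horizon, and exponentially bounded signals, the attack recovers a reference to within a polynomial multiple of the tracking error, whatever the distribution of the secret weights and masks. We then construct a scheme whose hidden weights switch between zero and the consensus gain $\kappa$. For bounded references with bounded derivatives, we prove that 1) the sampled visible states track the average with error $O(1/\kappa)$ plus an exponentially small term; and 2) under the computational Diffie–Hellman assumption, an eavesdropper joined by any honest-but-curious coalition learns nothing beyond the average. The dynamics remain a linear, undirected diffusion. The construction has polynomial size but needs noise-free signals of exponential dynamic range, so it is an existence result. An application to formation control is given.

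## 1. Introduction

Dynamic average consensus enables networked agents to track the mean of their time-varying reference signals through local communication. It is used in distributed estimation, energy management and multi-robot coordination [3]. The basic algorithm is a linear diffusion [2], and internal-model extensions track prescribed signal classes exactly [4]. These algorithms disclose the states of the agents, from which the references can often be reconstructed.

Several protections have been proposed. Differential privacy gives a statistical guarantee at the cost of accuracy [5], while correlated perturbations retain accuracy against attackers with a restricted view [6, 7]. Homomorphic encryption protects the links through nonlinear processing of each message [8]. Recent dynamic schemes use zero-sum masks that neighbors must first exchange secretly [9, 10]. State decomposition, introduced for static consensus by Wang [11], aims to obtain privacy from the linear dynamics alone. Zhang, Li, Wang, Louati and Chen [1] extended it to dynamic consensus and showed that different references can produce identical transmissions. That property does not exclude an estimator that is almost always accurate. Moreover, parties with independent data cannot create secrecy against an unbounded eavesdropper by public discussion [12]. The remaining question is whether linear consensus dynamics can defeat an *efficient* eavesdropper.

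In this paper, we answer this question for the architecture of [1], generalized to any number of hidden sub-states. We first show that secret constant weights, or boundedly many switches, cannot provide privacy together with negligible error on constant references. We then show that polynomially many switches can, under the computational Diffie–Hellman assumption. In the proposed scheme no agent applies a nonlinear operation to a received signal or adapts a weight to it. To our knowledge, this is the first scheme with linear consensus dynamics, no secure links and no shared secrets that combines such accuracy with a cryptographic privacy proof.

The attack is related to the linear-span cryptanalysis of group-based key exchange [13, 14]. Here it must handle continuous-time feedback, approximate agreement and arbitrary mask distributions. The construction combines Diffie–Hellman keys [15], Barrington's permutation programs [16], Kilian's randomization [17], pairwise masking [18] and noise flooding [19]. Its contribution is to realize them by diffusion through one scalar per agent.

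Section 2 states the model and the privacy definition. Section 3 presents the attack, and Section 4 develops the private scheme. Section 5 applies it to formation control, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Dynamic Average Consensus

Consider $n\ge2$ agents on a connected undirected graph with adjacency matrix $[a_{ij}]$. Agent $i$ has a scalar reference $r_i(t)$ with derivative $f_i(t)$. The objective is to track $\bar r=\frac1n\sum_i r_i$.

Agent $i$ keeps sub-states $x_{i,0},\dots,x_{i,d-1}$. Only the *visible* sub-state $x_{i,0}$ is transmitted, and it supplies the estimate of $\bar r$. The dynamics are

$$
\dot x_{i,l}=f_{i,l}(t)+\sum_{l'}w_{i,ll'}(t)(x_{i,l'}-x_{i,l})+\mathbf 1_{\{l=0\}}\,\kappa\sum_j a_{ij}(x_{j,0}-x_{i,0}),\tag{1}
$$

subject to

$$
\frac1d\sum_l x_{i,l}(0)=r_i(0),\qquad \frac1d\sum_l f_{i,l}(t)=f_i(t).\tag{2}
$$

A *scheme* specifies how each agent chooses its initial values, inputs $f_{i,l}$ and hidden weights $w_{i,ll'}$ from its own reference and a private random seed. The seeds are independent. The algorithm in [1] has $d=2$ and hidden weight $\kappa$.

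**Remark 1.** For symmetric hidden weights, summing (1) shows that the observer

$$
\hat r_i=x_{i,0}-\frac\kappa d\int_0^t\sum_j a_{ij}(x_{j,0}-x_{i,0})\,dt'
$$

has error $x_{i,0}-\frac1d\sum_l x_{i,l}$. Hence privacy is lost whenever *all* sub-states track accurately. We therefore impose accuracy only on the visible ones.

### 2.2. Privacy Definition

Schemes are indexed by a security parameter $\lambda$. The graph and a bound $|r_i|\le R$, with $R\ge1$, are fixed. A quantity is *negligible* if it eventually falls below every inverse polynomial in $\lambda$. Gains and scheduled instants are rational numbers of polynomial length, $\kappa$ is polynomially bounded, and logarithms are binary.

An attacker knows the scheme. It may measure any visible signal $v$, obtaining either a value $v(t)$ or an integrator-chain output

$$
\int_{t_1}^{t_2}\frac{(t_2-t)^k}{k!}\,v(t)\,dt .
$$

A measured number $z$ is returned as $2^{-b}\lfloor 2^bz+U\rfloor$, where $b$ is chosen by the attacker and $U$ is an independent uniform variable on $[0,1)$. The attacker is *efficient* if it runs in probabilistic polynomial time with polynomial advice, and its horizon and all requested $k,b$ are polynomial in $\lambda$. It may be joined by a coalition $\mathcal C$ of agents who follow the scheme but let it read their references and seeds.

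**Definition 1.** A scheme is *private* if the following holds for every coalition $\mathcal C$, including the empty one. For any two reference profiles that agree on $\mathcal C$ and have the same average at all times, every efficient attacker has negligible advantage in distinguishing them. The profiles may depend on $\lambda$.

This definition concerns entire trajectories, so it protects both $r_i$ and $f_i$.

## 3. Privacy Attack Model

In this section the references are random. Let $\omega_i$ collect the reference, initial values, inputs and hidden weights of agent $i$. The weights may be signed and asymmetric.

**Assumption 1.** The $\omega_i$ are independent. On $[0,T]$, the hidden weights change only at $s$ known, deterministic instants. Almost surely on this interval, the system matrix of (1) has spectral norm at most $L$, and all sub-states and references are bounded by $\Gamma\ge2$.

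Fix a target agent $i$. Rescale time by $L$, so that the horizon is $\tau=LT$, and let $I_q=[\tau_q,\tau_{q+1}]$, $0\le q\le s$, be the intervals between switches. Put

$$
y=x_{i,0},\qquad u=\frac\kappa L\sum_{j'}a_{ij'}x_{j',0},\qquad
\mu_{q,k}(v)=\int_{I_q}\frac{(\tau_{q+1}-t)^k}{k!}v(t)\,dt .
$$

Agent $i$ is a system $\dot z=F_qz+\beta u+f$, $y=\beta^Tz$, with $\|F_q\|,\|\beta\|\le1$. Let $y^{\rm free}$ be its output when $u=0$. Expanding the matrix exponential in the variation-of-constants formula gives

$$
\mu_{q,k}(y)=\mu_{q,k}(y^{\rm free})+\sum_{m\ge0}\beta^TF_q^m\beta\,\mu_{q,k+m+1}(u)+\sum_{q'<q}\sum_{m\ge0}h_{qkq'm}\,\mu_{q',m}(u).\tag{3}
$$

Here $h_{qkq'm}=\mu_{q,k}\big(\beta^T\Phi(\cdot,\tau_{q'+1})F_{q'}^m\beta\big)$, where $\Phi$ is the transition matrix. In particular, $|h_{qkq'm}|\le\exp(2\tau)$.

Let $Y,U,\xi$ collect the moments with $k<N$ of $y,u,y^{\rm free}$, and let $A$ be the truncated coefficient matrix in (3). It is block lower triangular. Its diagonal blocks $A_{[q]}$ are strictly upper triangular Toeplitz matrices with entries in $[-1,1]$.

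Let $\phi(A)$ list the constant $1$, the entries of $A$, and the first rows of $A_{[q]}^k$ for $0\le q\le s$ and $0\le k<N$. Define

$$
\Psi(A)=\phi(A)^{\otimes(2s+1)} .
$$

For parameters $N,M,\delta,\zeta$ chosen below, the attacker proceeds as follows.

1. It measures $Y,U$ to within $\delta$ in each entry, obtaining $\hat Y,\hat U$.
2. It runs $M$ independent copies of agent $i$ with $u=0$, using fresh seeds and references. For copy $l$, it obtains $A_l,\xi_l$ and the final reference value $r^l$ to within $\delta$, preserving the structure of $A_l$ described above.
3. It forms the residuals $\varrho_l=A_l\hat U+\xi_l-\hat Y$ and solves the least-squares problem

$$
\min_{\sum_l\alpha_l=1}\ \|\alpha\|^2+\zeta^{-2}\Big\|\sum_{l=1}^M\alpha_l\,\Psi(A_l)\otimes\varrho_l\Big\|^2.\tag{4}
$$

4. It outputs $\hat r=\sum_l\alpha_lr^l$.

**Theorem 1.** *Fix $s$ and let Assumption 1 hold. Suppose that $\mathbb E|x_{j,0}(T)-\bar r(T)|^2\le\varepsilon^2$ for some $j\ne i$. For $\eta\in(0,1)$ and $b\ge1$, put $Q=LT+b+\log(n\Gamma/\eta)$. The parameters can be chosen with $M=O_s(Q^{4s+4}/\eta)$ so that, with probability at least $1-\eta$,*

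$$
|\hat r-r_i(T)|\le C_s\,\frac{nQ^{2s+2}}{\eta}\,\varepsilon+2^{-b},\tag{5}
$$

*where $C_s$ depends only on $s$. Apart from running the copies, the attack takes time polynomial in $Q,n,d,1/\eta$ and the lengths of the public parameters.*

**Proof.** We take $N\ge Q$ and $\tau^N/N!\le\delta$. Write $O^*(\delta)$ for a quantity bounded by $2^{CN}\delta$, with $C$ depending only on $s$. This absorbs factors $n,\Gamma,1/\eta,\exp(\tau)$ and polynomials in $N$.

*Step 1: a finite model.* Let $(A_0,\xi_0)$ be obtained from the true agent by the procedure used for the copies. Since

$$
|\mu_{q,k}(v)|\le\sup|v|\,\frac{\tau^{k+1}}{(k+1)!},
$$

truncating (3) yields $Y=A_0U+\xi_0+O^*(\delta)$. Thus the true residual satisfies $\varrho_0=O^*(\delta)$.

The rest of the network is a system of the same form, with input $y$ and output $u$. Define $K=nx_{j,0}(T)-\sum_{j'\ne i}r_{j'}(T)$. The same expansion gives

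$$
U=BY+\xi'+O^*(\delta),\qquad K=\gamma^TY+\theta+O^*(\delta).\tag{6}
$$

The quantities $B,\xi',\gamma,\theta$ depend only on the other agents. The matrix $B$ has the structure and bounds of $A$, and the entries of $\gamma$ are at most $n\exp(\tau)$ in magnitude.

*Step 2: separating the two sides of the loop.* Upper triangular Toeplitz matrices commute, so

$$
(I-A_{[q]}B_{[q]})^{-1}=\sum_{k<N}A_{[q]}^kB_{[q]}^k .
$$

Let $P$ be the block diagonal matrix with these blocks, and let $E$ be the strictly block lower part of $AB$. Then

$$
(I-AB)^{-1}=\sum_{m=0}^sP(EP)^m .
$$

For fixed $B$, both $P$ and $E$ are linear in $\phi(A)$. Each entry of $A_{[q]}^k$ or $B_{[q]}^k$ is bounded by $2^N$, since it is a sum over compositions of an integer below $N$. Padding with the constant feature, we obtain a vector $g$, independent of $A$ and $\varrho$, such that

$$
\gamma^T(I-AB)^{-1}\varrho=\langle g,\Psi(A)\otimes\varrho\rangle .\tag{7}
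$$

The norms of $g$, $\Psi(A)$ and $(I-AB)^{-1}$ are at most $2^{CN}$. Choose $\zeta=O^*(\delta)$ to be a deterministic upper bound on $\|\Psi(A_0)\otimes\varrho_0\|$.

*Step 3: the minimum in (4) is small.* The vectors

$$
\Lambda_l=\Psi(A_l)\otimes(1,A_l,\xi_l),\qquad 0\le l\le M,
$$

are independent and identically distributed, with dimension $D=O_s(N^{4s+4})$. Form the matrix with rows $\Lambda_l$, and let $\Pi$ be the orthogonal projector onto its column space. By symmetry, $\mathbb E\Pi_{00}\le D/(M+1)$. With $M=\lceil4D/\eta\rceil$, we have $\Pi_{00}\le1/2$ except with probability $\eta/2$.

On this event, put $\alpha_l^*=\Pi_{0l}/(1-\Pi_{00})$ for $l\ge1$. Since $\Pi$ fixes the columns and $\Pi^2=\Pi$,

$$
\sum_{l\ge1}\alpha_l^*\Lambda_l=\Lambda_0,\qquad \|\alpha^*\|^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le1 .
$$

The constant coordinate gives $\sum_l\alpha_l^*=1$. For the observed $\hat Y,\hat U$, the vector $\Psi(A_l)\otimes\varrho_l$ is one and the same linear function of $\Lambda_l$ for every $l$. The second term of (4) at $\alpha^*$ is therefore at most one. Hence the minimizer satisfies

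$$
\|\alpha\|^2\le2,\qquad \sum_l\alpha_l\Psi(A_l)\otimes\varrho_l=O^*(\delta).\tag{8}
$$

*Step 4: comparison runs.* For the analysis, connect copy $l$ to the *true* remaining agents. Denote the resulting quantities by $Y^l,U^l,K^l$, and the tracking error of agent $j$ by $e^l$. Index $0$ denotes the actual run. By independence, each run has the law of the actual one, so $\mathbb E(e^l)^2\le\varepsilon^2$.

Subtracting the finite models gives

$$
(I-A_lB)(Y^l-Y)=\varrho_l+O^*(\delta).
$$

By (6) and (7),

$$
K^l-K^0=\langle g,\Psi(A_l)\otimes\varrho_l\rangle+O^*(\delta).
$$

It follows from (8) that $\sum_l\alpha_lK^l=K^0+O^*(\delta)$. Since $K^l$ is the final reference value of copy $l$ plus $ne^l$,

$$
\hat r-r_i(T)=n\Big(e^0-\sum_{l\ge1}\alpha_le^l\Big)+O^*(\delta).
$$

Markov's inequality gives $\sum_{l=0}^M(e^l)^2\le2(M+1)\varepsilon^2/\eta$ except with probability $\eta/2$. By Cauchy–Schwarz, the first term is then at most $n\varepsilon\sqrt{6(M+1)/\eta}$.

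Finally, take $\delta=2^{-C'N}$, with $C'$ depending only on $s$ and large enough that the remainder is at most $2^{-N}$. The choice $N=\lceil3\cdot2^{C'}Q\rceil$ ensures $\tau^N/N!\le(3\tau/N)^N\le\delta$. This proves (5). The computation consists of matrix exponentials and a rational least-squares problem, all of polynomial size and precision. ∎

**Corollary 1.** *Fix $s$. Suppose that, for constant references in $\{-1,1\}^n$, a scheme meets the switching and boundedness conditions of Assumption 1 with $L,T,\log\Gamma$ polynomial in $\lambda$. If some agent $j$ has negligible mean-square error at time $T$ for all these references, then the scheme is not private.*

**Proof.** Draw the references independently and uniformly, and take $i\ne j$, $\eta=1/8$ and $b=1$. For large $\lambda$, the sign of $\hat r$ equals $r_i$ with probability at least $7/8$. Conditional on $r_i=-r_j$, this probability is at least $3/4$. By averaging, the other references and the data of the copies can be fixed without lowering it. With those data as advice, the attacker distinguishes two profiles of equal average with advantage at least $1/2$. ∎

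The accuracy hypothesis holds for schemes that converge exponentially, at an inverse-polynomial rate, on constant references.

**Remark 2.** Switching does not help if the weights are public. Superposition then gives $x_{j,0}(T)=\sum_iV_i$, where $V_i$ is a known linear functional of the free response of agent $i$. The eavesdropper obtains this free response by subtracting the response to $u$ from $y$. Independence gives $\sum_i\operatorname{Var}(nV_i-r_i(T))\le n^2\varepsilon^2$.

## 4. Privacy Preservation via Switched State Decomposition

We now show that secret switching weights suffice. The agents move a parcel of mass through their hidden sub-states so that its final position encodes a key bit. The resulting keys mask the references.

### 4.1. Key Bits as Permutation Programs

**Assumption 2 (computational Diffie–Hellman).** There are public primes $p=p_\lambda$ of polynomial length and elements $g=g_\lambda\in\mathbb Z_p^*$ with the following property. For independent uniform $e,e'\in\{0,\dots,p-2\}$, no polynomial-size circuit computes $g^{ee'}$ from $g^e,g^{e'}$ with non-negligible probability.

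To generate a key pair, draw an exponent $e$ and a uniform binary string $\psi$ of the length of $p$. Set

$$
\sigma=(e,\psi),\qquad \pi=\big(\psi,(g^{e2^m}\bmod p)_{0\le m\le\log p}\big).
$$

For two key pairs, define

$$
\chi(\sigma,\pi')=\big\langle\psi\oplus\psi',\ g^{ee'}\bmod p\big\rangle\bmod2=\chi(\sigma',\pi),
$$

where the residue is read as a binary string. We use three published results.

* **Goldreich–Levin [20].** If a string is hard to compute from given data, its inner product with a public uniform string is computationally indistinguishable from a uniform bit. Thus $(\pi,\pi',\chi)$ is indistinguishable from $(\pi,\pi',\text{uniform bit})$.
* **Beame–Cook–Hoover [21].** Iterated integer multiplication and division have polynomial-time constructible circuits of logarithmic depth. Since $g^{ee'}$ is the product modulo $p$ of the entries of $\pi'$ selected by $e$, the function $\chi$ has depth $O(\log\lambda)$.
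* **Barrington [16].** A fan-in-two circuit of depth $D$ can be converted into at most $4^D$ instructions. Instruction $\nu$ names an input bit and two permutations $g_{\nu,0},g_{\nu,1}$ of $\{1,\dots,5\}$. Applying in order the permutations selected by the named bits gives the identity if the output is $0$, and the cycle $(1\,2\,3\,4\,5)$ otherwise.

Fix such a program for $\chi$, and append an identity instruction that reads a bit of $\sigma$. Its length $H$ is polynomial in $\lambda$.

If instruction $\nu$ reads $\pi'$, let $b_\nu$ be the bit read and put $h_{\nu,b}=g_{\nu,b}$. Otherwise, put $b_\nu=0$ and let both $h_{\nu,0}$ and $h_{\nu,1}$ be the permutation selected by $\sigma$. Set $b_0=0$. The owner of $\sigma$ knows every $h_{\nu,b}$, and the owner of $\pi'$ knows every $b_\nu$. The recursion

$$
q_1=1,\qquad q_{\nu+1}=h_{\nu,b_\nu}(q_\nu)\tag{9}
$$

ends with $q_{H+1}=1+\chi$ and $b_H=0$.

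### 4.2. Operations Realized by Diffusion

Each agent has one isolated hidden sub-state whose initial value and input enforce (2). All other sub-states, including the visible one, are called *nodes* and start at zero.

The scheme repeats a public schedule of slots of length $\Delta$. A hidden node is *fresh* if it has not been used in the current period. Hidden weights and node inputs are zero unless specified. There are five operations, each with an *ideal* effect.

* **Add.** An agent adds chosen numbers to hidden nodes, using constant inputs for one slot.
* **Mix.** An agent couples disjoint groups of its hidden nodes by complete graphs of weight $\kappa$ for one slot. Ideally, each group reaches its mean.
* **Pool.** Each node in a public set of hidden nodes is coupled with weight $\kappa$ to its owner's visible node for one slot. Ideally, these nodes and all $n$ visible nodes reach their common mean.
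* **Clear.** The network performs $c$ successive Pools, each with one fresh node per agent. These nodes, called *sinks*, are then set aside. Ideally, the visible nodes become zero.
* **Release.** An agent adds independent uniform noise, specified in (11), to one hidden node. Ideally, nothing changes.

To *send* a node to agent $j$, its owner Releases it, the network Pools it with a fresh node of $j$, and a Clear follows. Ideally, $j$ receives the value divided by $n+2$.

A *register* consists of ten nodes indexed by $\{0,1\}\times\{1,\dots,5\}$. To *route* it by a permutation, an agent Mixes its nodes in pairs with ten fresh nodes, matched according to that permutation. Ideally, the new register holds the permuted values divided by two.

Agent $i$, holding $\sigma$, evaluates $\chi(\sigma,\pi')$ with the help of agent $j$, holding $\pi'$, as follows. It draws independent uniform permutations $\rho_1,\dots,\rho_H$ of $\{1,\dots,5\}$ and sets $\rho_{H+1}=\mathrm{id}$. Given a public mass $W$, it Adds $(4(n+2)^2)^HW$ at position $(0,\rho_1(1))$ of a fresh register. For $\nu=1,\dots,H$:

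1. Agent $i$ sends the ten nodes of the register to $j$.
2. Agent $j$ routes by $(b,q)\mapsto(b\oplus b_{\nu-1}\oplus b_\nu,q)$ and sends the register back.
3. Agent $i$ routes by $(b,q)\mapsto(b,\rho_{\nu+1}h_{\nu,b}\rho_\nu^{-1}(q))$.

By induction, each of the two ideal registers sent in round $\nu$ has one nonzero entry, of public value, at the respective positions

$$
(b_{\nu-1},\rho_\nu(q_\nu)),\qquad(b_\nu,\rho_\nu(q_\nu)).\tag{10}
$$

By (9), node $(0,2)$ of the final register ideally holds $W\chi$.

### 4.3. The Consensus Scheme

Put $\upsilon=2^{-(\lambda+2)(n+2)}$. Let $\ell$ be the least integer with $2^\ell\upsilon\ge2^\lambda R$, and let $J=(n-1)\ell+1$. The period starting at $t_k=k\Theta$ has the following stages.

**Masking.** Every pair $\{i,j\}$ uses $\ell$ new, independent key pairs on each side, defining bits $\chi_{ij,m}=\chi_{ji,m}$ for $0\le m<\ell$. Agent $i$ evaluates each of its bits with mass

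$$
W=2J\operatorname{sgn}(j-i)\,\upsilon2^m.
$$

It Adds $2Jr_i(t_k)$ to a fresh node and Mixes that node with its $J-1$ results. Ideally, these nodes then hold $2v_i$, where

$$
v_i=r_i(t_k)+\sum_{j\ne i}\operatorname{sgn}(j-i)K_{ij},\qquad K_{ij}=\upsilon\sum_{m<\ell}2^m\chi_{ij,m}.
$$

**Consensus.** The agents in turn each Release one such node. These $n$ nodes are Pooled. At the end of the Pool, agent $i$ reads $x_{i,0}$ and holds it as its estimate $\hat x_i$ until the next reading.

**Reset.** Four slots prepare the next period.

1. Each agent subtracts from one hidden node the sum of everything it has added during the period, including noise.
2. It Mixes all its hidden nodes.
3. It adds independent uniform noise on $[-1,1]$ to all but one of them, and subtracts the sum of this noise from the last.
4. All hidden nodes in the network are Pooled.

Let $Z$ be the number of operations before the reset, counting each Clear as one. Then $Z=O(n^2\ell H)$, independently of $c$ and $\Delta$. Define

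$$
\epsilon_z=2^{-(\lambda+2)(Z+1-z)},\qquad 0\le z\le Z .
$$

If operation $z+1$ is a Release, its noise is uniform on

$$
[-2^\lambda\epsilon_z,\ 2^\lambda\epsilon_z].\tag{11}
$$

The noise increases along the schedule because errors that pass through a secret routing could reveal it. Each Release conceals all earlier errors.

**Lemma 1.** *The numbers $c,d,\kappa\Delta$ can be chosen polynomial in $n,\lambda,\log R$ so that, in every period and for every realization:*

1. *all nodes start with magnitude at most $\epsilon_0$;*
2. *after $z\le Z$ operations, all nodes other than used sinks are within $\epsilon_z$ of their ideal values, computed from zero initial values;*
3. *after the second reset slot, each agent's hidden nodes are within $\epsilon_0$ of their mean.*

*All sub-states are bounded by $2^{\operatorname{poly}(n,\lambda,\log R)}$ for all time.*

**Proof.** See Appendix A. ∎

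**Theorem 2.** *The scheme has the form (1)–(2), with symmetric hidden weights in $\{0,\kappa\}$ that depend only on time and the owner's seed. Its period satisfies $\Theta\le\operatorname{poly}(n,\lambda,\log R)/\kappa$. If $|r_i|\le R$ and $|f_i|\le F$ for all $i$, then, for every realization,*

$$
|\hat x_i(t)-\bar r(t)|\le2\Theta F+2^{-\lambda},\qquad t\ge\Theta .\tag{12}
$$

**Proof.** The form of the weights follows from the construction, and $\Theta\le(cZ+4)\Delta$. Before the consensus Pool, the ideal visible values are zero. Since the masks cancel, the ideal result of that Pool is

$$
\frac1{2n}\sum_i2v_i=\bar r(t_k).
$$

By Lemma 1, each reading differs from this by at most $\epsilon_Z\le2^{-\lambda}$. The reading is replaced before $t_k+2\Theta$, which gives (12). ∎

**Theorem 3.** *Under Assumption 2, the scheme is private in the sense of Definition 1 on every connected graph.*

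**Proof.** Fix a coalition, two admissible profiles and an efficient attacker. We may assume that some agent is *honest*, meaning outside the coalition. Only polynomially many periods are observed.

*Step 1: reduction to a finite record.* The record consists of the value of each honest node just after its Release, and of all but the last hidden node of each honest agent just after the third reset slot.

The record and the coalition's data determine all visible trajectories. Suppose that all nodes are known at the start of a period. The visible nodes interact with hidden ones only during Pools. Before the reset, every honest hidden node in a Pool is either fresh or has a recorded value. The coalition's nodes can be computed from its data. Hence every Pool can be simulated.

After the first reset slot, the sum of an honest agent's hidden nodes equals its initial sum plus the known changes during Pools. Its last hidden node after the third slot is therefore also known. This determines the final Pool and completes the induction.

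The simulation solves polynomially many linear differential equations with constant coefficients. It can evaluate a requested measurement to within $2^{-b-\lambda}$ in polynomial time, using polynomially many digits of its data. Because of the randomized rounding, this changes the law of the answer by at most $2^{-\lambda}$ in total variation. It thus suffices to consider an attacker that reads the record and the coalition's data. The required digits of the sampled references are supplied as advice.

*Step 2: removal of analog errors.* Condition on all randomness except the honest agents' noise. Given the earlier record, the next Release entry is uniform on an interval of width $2^{\lambda+1}\epsilon_z$. By Lemma 1, its center is within $\epsilon_z$ of the ideal value. Centering it at the ideal value changes its conditional law by at most $2^{-\lambda}$.

Likewise, each reset entry can be centered at the known mean of that agent's hidden nodes, at a cost of at most $2^{-\lambda}$. Summing over the entries gives a negligible total change. The modified record can be generated from the coalition's data, the positions (10), the honest values $v_i$ and independent noise.

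*Step 3: removal of the secret routings.* If the evaluating agent is honest, the variables $\rho_\nu(q_\nu)$ are independent and uniform, even given all key pairs and references. They can be drawn directly. The bits $b_\nu$ depend only on the helper's string $\pi'$. If the evaluating agent belongs to the coalition, all positions are determined by its seed and $\pi'$.

Consequently, the key pairs used for a bit between two honest agents enter the view only through $(\pi,\pi',\chi)$.

*Step 4: replacement of the keys.* Replace these bits, one at a time, by independent uniform bits. The key pairs for different bits are independent, and the rest of the view can be sampled efficiently. By Assumption 2 and the Goldreich–Levin theorem, the attacker's acceptance probability changes negligibly over these polynomially many replacements. Each $K_{ij}$ between honest agents is now uniform on $\upsilon\{0,\dots,2^\ell-1\}$, and enters the view only through $v_i$ and $v_j$.

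*Step 5: comparison of the profiles.* Denote the profiles by $r,r'$, and fix an honest agent $h$. In period $k$, for each honest $i\ne h$, let $m_i$ be a multiple of $\upsilon$ nearest to $r_i(t_k)-r_i'(t_k)$. In the execution for $r'$, shift $K_{ih}$ by $\operatorname{sgn}(h-i)m_i$. Each shift costs at most

$$
\frac{2R+\upsilon}{2^\ell\upsilon}\le3\cdot2^{-\lambda}
$$

in total variation.

The honest references have the same sum in both profiles. After the shifts, every honest value $2v_i$ therefore differs between the executions by at most $n\upsilon$. The consensus Releases are operations $Z-n,\dots,Z-1$, so their noise has half-width at least

$$
2^\lambda\epsilon_{Z-n-1}=2^\lambda\upsilon.
$$

Each remaining difference costs at most $n2^{-\lambda}$. The sum over agents and periods is negligible. ∎

**Remark 3.** For constant references, Theorem 2 gives negligible error at a polynomial time. The scheme thus meets every hypothesis of Corollary 1 except the bound on the number of switches. Theorem 3 also allows the coalition to contain all neighbors of an honest agent. The topological conditions used in [6, 7, 9] are not needed for this computational guarantee.

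## 5. Application to Formation Control

### 5.1. Formation Control Objective

As in [1], robot $i$ monitors a target at $p_i(t)\in\mathbb R^2$. It should follow the center $\bar p=\frac1n\sum_ip_i$ at an offset $b_i$, here taken to be constant. Its kinematics are

$$
\dot s_i=\nu_i(\cos\theta_i,\sin\theta_i)^T,\qquad\dot\theta_i=\Omega_i .
$$

Assume that $\|p_i\|_\infty\le R$ and $\|\dot p_i\|_\infty\le F$, and that the initial robot poses are fixed independently of the targets. Since the robots can be watched, the commands that determine their motion should also be safe to disclose.

### 5.2. Control Design

Run independent instances of the scheme for the two coordinates. Let $c_i(t)$ be the held readings, rounded to $\lambda$ binary places as in Section 2.2, and zero before the first reading. For $\iota,\gamma>0$, use the standard hand-position controller [22]

$$
h_i=s_i+\iota\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},\qquad
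\begin{bmatrix}\nu_i\\ \iota\Omega_i\end{bmatrix}
=-\gamma\begin{bmatrix}\cos\theta_i&\sin\theta_i\\-\sin\theta_i&\cos\theta_i\end{bmatrix}(h_i-b_i-c_i).\tag{13}
$$

**Theorem 4.** *The controller (13) ensures*

$$
\limsup_{t\to\infty}\|s_i-b_i-\bar p\|_\infty\le\iota+(2\Theta+\gamma^{-1})F+2^{1-\lambda}.
$$

*Under Assumption 2, the target trajectories remain private in the sense of Definition 1 even if the attacker receives all initial poses and all set-points $c_i$, which together determine the robot motions.*

**Proof.** The error $e_i=h_i-b_i-\bar p$ satisfies

$$
\dot e_i=-\gamma e_i+\gamma(c_i-\bar p)-\dot{\bar p}.
$$

The bound follows from (12), the rounding error and $\|s_i-h_i\|=\iota$. The set-points have the law of measurements that the attacker can make itself. Privacy follows by applying Theorem 3 to one coordinate at a time. ∎

## 6. Conclusion

This paper studied state decomposition with one transmitted scalar per agent and no shared secrets. Within the stated size bounds, a bounded number of weight switches at known instants cannot combine privacy with negligible error on constant references. Polynomially many switches can, under the computational Diffie–Hellman assumption, and they protect time-varying references against every honest-but-curious coalition.

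The attack loses a polynomial factor, so it does not settle whether constant weights can provide privacy at moderate accuracy. The private scheme has large polynomial costs and assumes exact dynamics and passive attackers. Whether a practical, noise-tolerant diffusion can achieve the same guarantee remains open.

## Appendix A. Proof of Lemma 1

Let $X$ be two plus the sum of the magnitudes of all ideal additions before the reset, with each $|r_i(t_k)|$ replaced by $R$. Then $\log X$ is polynomially bounded. Choose the parameters in the order

$$
2^{-c}X\le\epsilon_0,\qquad d=2+(c+10)Z,\qquad
\sqrt{nd}\,(2X+d)\exp\Big(-\frac{\kappa\Delta}{(nd)^2}\Big)\le\frac{\epsilon_0}2 .
$$

These conditions have polynomial-size solutions, and $d$ provides enough fresh nodes.

Suppose that a period starts with all nodes bounded by $\epsilon_0$ and with total sum zero, as the first period does. Diffusion does not increase the maximum norm, and the Release noises have total magnitude at most one. The nodes are therefore bounded by $X$ before the reset and by $2X+d$ during it.

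A connected unweighted graph on $m\ge2$ vertices has second Laplacian eigenvalue at least $m^{-2}$ [23]. Hence each Mix or Pool leaves its nodes within $\epsilon_0/2$ of their actual mean. This proves claim 3.

We prove claim 2 by induction on $z$. An Add does not change the deviation from the ideal values. Neither can diffusion among the visible nodes increase it, since their ideal values coincide. A Mix or Pool increases it by at most $\epsilon_0/2$. A Release increases it to at most $(1+2^\lambda)\epsilon_z\le\epsilon_{z+1}$.

During a Clear, fresh sinks are bounded by $\epsilon_0$. The maximum visible magnitude $V_m$ after $m$ Pools thus satisfies

$$
V_{m+1}\le V_m/2+\epsilon_0 .
$$

It follows that $V_c\le3\epsilon_0\le\epsilon_{z+1}$, completing the induction.

Finally, symmetric couplings conserve the sum of the nodes. The first reset slot cancels all additions, and the third adds a total of zero. The last Pool therefore has mean zero and leaves every node bounded by $\epsilon_0$. This proves claim 1 and restores the hypothesis for the next period.

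The isolated sub-state of agent $i$ equals $d\,r_i(t)$ minus that agent's net additions in the current period. It satisfies the stated bound as well. ∎

## References

[1] K. Zhang, Z. Li, Y. Wang, A. Louati, J. Chen. Privacy-preserving dynamic average consensus via state decomposition: Case study on multi-robot formation control. *Automatica* 139, 110182, 2022.

[2] D. P. Spanos, R. Olfati-Saber, R. M. Murray. Dynamic consensus on mobile networks. *IFAC World Congress*, 2005.

[3] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, S. Martínez. Tutorial on dynamic average consensus. *IEEE Control Systems Magazine* 39(3), 2019.

[4] H. Bai, R. A. Freeman, K. M. Lynch. Robust dynamic average consensus of time-varying inputs. *IEEE CDC*, 2010.

[5] E. Nozari, P. Tallapragada, J. Cortés. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. *Automatica* 81, 2017.

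[6] Y. Mo, R. M. Murray. Privacy preserving average consensus. *IEEE Trans. Automatic Control* 62(2), 2017.

[7] N. Gupta, J. Katz, N. Chopra. Information-theoretic privacy in distributed average consensus. arXiv:1809.01794, 2018.

[8] M. Ruan, H. Gao, Y. Wang. Secure and privacy-preserving consensus. *IEEE Trans. Automatic Control* 64(10), 2019.

[9] M. Maithripala, Z. Lin. Privacy-preserving dynamic average consensus by masking reference signals. arXiv:2602.05803, 2026.

[10] M. Maithripala, C. Qiu, Z. Lin. Dynamic average consensus with privacy guarantees and its application to battery energy storage systems. arXiv:2603.09904, 2026.

[11] Y. Wang. Privacy-preserving average consensus via state decomposition. *IEEE Trans. Automatic Control* 64(11), 2019.

[12] U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Information Theory* 39(3), 1993.

[13] A. Myasnikov, V. Roman'kov. A linear decomposition attack. *Groups Complexity Cryptology* 7(1), 2015.

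[14] A. Ben-Zvi, A. Kalka, B. Tsaban. Cryptanalysis via algebraic spans. *CRYPTO*, 2018.

[15] W. Diffie, M. Hellman. New directions in cryptography. *IEEE Trans. Information Theory* 22(6), 1976.

[16] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Computer and System Sciences* 38(1), 1989.

[17] J. Kilian. Founding cryptography on oblivious transfer. *ACM STOC*, 1988.

[18] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*, 2017.

[19] G. Asharov, A. Jain, A. López-Alt, E. Tromer, V. Vaikuntanathan, D. Wichs. Multiparty computation with low communication, computation and interaction via threshold FHE. *EUROCRYPT*, 2012.

[20] O. Goldreich, L. A. Levin. A hard-core predicate for all one-way functions. *ACM STOC*, 1989.

[21] P. W. Beame, S. A. Cook, H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Computing* 15(4), 1986.

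[22] J. R. T. Lawton, R. W. Beard, B. J. Young. A decentralized approach to formation maneuvers. *IEEE Trans. Robotics and Automation* 19(6), 2003.

[23] B. Mohar. Eigenvalues, diameter, and mean distance in graphs. *Graphs and Combinatorics* 7, 1991.
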